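# The Price of Synchronization in Opportunistic Access with Lost Acknowledgements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter and a receiver hop among $N$ two-state Markov channels without a control channel. Only the transmitter senses, its detector makes errors, and each acknowledgement is lost with probability $\eta$. Consider a fixed model with symmetric, persistent channels, such as i.i.d. positively correlated Gilbert–Elliott channels. Let the miss detection probability be positive and the false alarm probability be below an explicit bound. The largest throughput of any decentralized protocol is shown to be $U-(U^2/D)\,\eta\ln(1/\eta)+O(\eta)$, where $U$ is the lossless throughput and $D$ is a relative entropy rate. Selecting channels from acknowledgements alone gives a strictly worse constant. In the worst case over all $N$, all i.i.d. positively correlated channels and all detectors within the bound, the loss is $\Theta(\sqrt\eta)$. For any fixed channel chain with positive transition probabilities and any detector, it is $O(\eta\ln(1/\eta))$. The last two upper bounds use packet headers.

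## I. Introduction

We study a decentralized control problem from multichannel opportunistic access. Each of $N$ channels is good or bad in every slot, and the states form a Markov chain. A transmitter tunes to one channel, examines it with an imperfect detector, and may send a packet if it appears good. The packet is delivered when the channel is good and the receiver is tuned to it. With no control channel, each terminal must work out where the other will be.

The standard solution [2], [3] is to select channels from the acknowledgements (ACKs), which both terminals see. For i.i.d. Gilbert–Elliott channels and a sufficiently reliable detector, Zhao and Krishnamachari [1] showed that the myopic policy then becomes a round robin, and they proved it optimal for $N=2$. Under positive correlation, the rule is to stay after an ACK and otherwise move to the next channel. Wang *et al.* [5] extended its optimality in this case to all $N$; see also [4], [6].

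This solution needs every ACK to arrive. When one is lost, the receiver stays and the transmitter moves. From then on both move in every slot, one channel apart. The long-run throughput is therefore zero for every loss probability $\eta>0$. Unnikrishnan and Veeravalli [7] objected to ACK-based synchronization because of such errors, and proposed a dedicated control channel.

We determine how much is lost without one. Our main result concerns a fixed symmetric, persistent channel model with a reliable detector whose miss detection probability is positive. The loss is then $(U^2/D)\,\eta\ln(1/\eta)+O(\eta)$, and a sequential test at the transmitter attains this value. No protocol does better, even with unlimited memory, a common clock, shared randomness and arbitrary headers.

We also let the model vary with $\eta$. For i.i.d. positively correlated channels with a reliable detector, and with headers allowed, the worst loss has order exactly $\sqrt\eta$. Finally, with headers, the order $\eta\ln(1/\eta)$ is never exceeded in a fixed model with positive transition probabilities.

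## II. Problem Formulation

### A. System Model

Let $N\ge2$. The channel state $S(t)\in\{0,1\}^N$, with $1$ meaning good, is a stationary Markov chain. Its transition matrix $P$ has smallest entry $p>0$. Channel indices are read modulo $N$.

In slot $t$ the transmitter chooses channel $a(t)$ and the receiver chooses $b(t)$. The detector returns $Y(t)\in\{0,1\}$ with
$$\Pr\{Y(t)=1\mid S_{a(t)}(t)=1\}=q=1-\epsilon>0,\qquad \Pr\{Y(t)=1\mid S_{a(t)}(t)=0\}=\delta .$$
Thus $\epsilon$ is the false alarm probability and $\delta$ the miss detection probability. We regard an output as defined for every channel and slot, independently given the states, although only one per slot is read.

The transmitter may send only if $Y(t)=1$. Put $Z(t)=Y(t)S_{a(t)}(t)$ and call $Z(t)=1$ a *hit*. A packet is delivered, written $R(t)=1$, when there is a hit, the transmitter sends, and $a(t)=b(t)$. The receiver then returns an ACK, which is lost with probability $\eta$, independently of everything else.

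The transmitter observes its detector outputs and the ACKs that arrive. The receiver observes the packets that arrive. A *protocol* is any pair of rules based on these observations, the slot number and shared randomness. Packets and ACKs may carry arbitrary headers at no cost. A protocol is *ACK-driven* if the transmitter's channel choices do not depend on the detector outputs obtained since its last received ACK. The policies of [1] are of this kind.

Let $s^{ij}$ be $s$ with coordinates $i$ and $j$ exchanged. We call $P$ *symmetric and persistent* if

- **P1.** $P(s^{ij},s'^{ij})=P(s,s')$ for all $s,s',i,j$;
- **P2.** $P(s,s')>P(s,s'^{ij})$ whenever $s_i>s_j$ and $s'_i>s'_j$.

We call the detector *reliable* if
$$\epsilon\le(1-\delta)\theta,\qquad \theta=\min_{s,s',i,j}\frac{P(s,s'^{ij})}{P(s,s')}. \tag{1}$$

For i.i.d. Gilbert–Elliott channels with $0<p_{01}<p_{11}<1$, P1 and P2 hold and $\theta=p_{10}p_{01}/(p_{11}p_{00})$. For two such channels with $0<p_{11}<p_{01}<1$, they hold once the channel labels are exchanged in even slots, and $\theta=p_{00}p_{11}/(p_{01}p_{10})$. These are the two thresholds of [1]. The factor $1-\delta$ appears because our protocols may also use the detector outputs.

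### B. Throughput and Belief Update

Let $V_T$ be the largest expected number of deliveries in $T$ slots. The optimal throughput is
$$U(\eta)=\lim_{T\to\infty}V_T/T,\qquad U=U(0).$$
The limit exists by Lemma 5 in Appendix D. Let $U_{\rm ack}(\eta)$ be the corresponding upper limit for ACK-driven protocols. When $\eta>0$, we assume $\eta\le1/64$ and write $\ell=\ln(1/\eta)$.

Our benchmark is a *central controller* that chooses $a(t)$, observes $Y(t)$ and $Z(t)$, and earns $Z(t)$. It can simulate any protocol at any $\eta$, and $R(t)\le Z(t)$. Its belief $\mu_t$ is the conditional law of $S(t)$ given its past observations. The likelihoods of an observation under a bad and a good channel are
$$(0,\,q)\ \text{ for a hit},\qquad(\delta,\,0)\ \text{ for }Y=1,\,Z=0,\qquad(1-\delta,\,\epsilon)\ \text{ for }Y=0. \tag{2}$$

We also keep a list $\mathcal L(t)$ of the channels, starting from $(1,\dots,N)$. The sensed channel moves to the front after a hit and to the back otherwise. *Round robin* always senses the head of this list.

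## III. Structure and Throughput of Optimal Protocols

We first identify the lossless benchmark. For i.i.d. positively correlated channels and ACK-driven competitors, Theorem 1 is in [5]. The converse below needs it against the central controller.

**Theorem 1** *(Lossless Benchmark).* Let $P$ be symmetric and persistent, and let (1) hold. Then round robin maximizes the central controller's expected reward over every horizon. Hence it is an optimal protocol at $\eta=0$, and $U(\eta)\le U$ for all $\eta$.

*Proof:* See Appendix A.

A transmitter that receives no ACK performs a *scan*: it senses channels $i,i+1,i+2,\dots$ in consecutive slots. For a scan of length $k$ in the stationary chain and a word $y\in\{0,1\}^k$, define
$$f(y)=\Pr\{\text{outputs are }y\},\qquad f_0(y)=\Pr\{\text{outputs are }y,\text{ and no hit occurs}\},$$
$$\Lambda(y)=\ln\frac{f(y)}{f_0(y)},\qquad \sigma_k=\sum_y f_0(y).$$
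By P1, these do not depend on the starting channel. Write $\Lambda_k$ for $\Lambda$ evaluated at the first $k$ outputs, and set
$$D=\lim_{k\to\infty}\frac{\mathbb E\Lambda_k}{k},\qquad D_0=-\lim_{k\to\infty}\frac{\ln\sigma_k}{k}.$$
A transmitter that is out of step sees $y$ and no ACK with probability $f(y)$. One that is in step, with lossless ACKs, sees this with probability $f_0(y)$. So $D$ is the rate at which evidence of lost synchronization accumulates.

In the *test-and-wait protocol*, the receiver stays after a delivery and otherwise moves to the next channel. The transmitter sends whenever $Y(t)=1$. It stays after a received ACK and otherwise moves to the next channel, with one exception. Let $y$ be its outputs since the last received ACK. As soon as $\Lambda(y)\ge\ell$, it raises an alarm and waits on its current channel until an ACK arrives. Both terminals start on channel 1, and no headers are used.

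**Theorem 2** *(Exact Price of Synchronization).* Let $P$ be symmetric and persistent, let $\delta>0$, and let (1) hold strictly. Then $0<D_0<D<\infty$, and as $\eta\to0$,
$$U(\eta)=U-\frac{U^2}{D}\,\eta\ln\frac1\eta+O(\eta), \tag{3}$$
$$U_{\rm ack}(\eta)=U-\frac{U^2}{D_0}\,\eta\ln\frac1\eta+O(\eta). \tag{4}$$
The implied constants depend on $N,P,\epsilon,\delta$. Test-and-wait attains (3). It attains (4) if the alarm is instead raised after $\lceil\ell/D_0\rceil$ slots without an ACK.

*Proof:* See Appendix B.

The constant in (3) is a product of three factors. ACKs are lost at rate $\eta U$, each loss takes about $\ell/D$ slots to detect, and each of those slots forfeits $U$. The converse shows that these episodes cannot be avoided or shortened more cheaply, for example by hopping according to the clock.

Theorems 1 and 2 also show what the transmitter's private observations are worth for channel selection. They are worth nothing at $\eta=0$. For every small $\eta>0$, ignoring them is strictly suboptimal.

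The expansion (3) is not uniform in the model. The next theorem gives the uniform rate for the positively correlated channels of [1].

**Theorem 3** *(Worst-Case Price).* There are absolute constants $c_1,c_2>0$ such that, for $0<\eta\le1/64$,
$$c_1\sqrt\eta\ \le\ \sup\,[\,U-U(\eta)\,]\ \le\ c_2\sqrt\eta .$$
The supremum is over all $N\ge2$, all i.i.d. Gilbert–Elliott channels with $0<p_{01}<p_{11}<1$, and all detectors satisfying (1).

*Proof:* See Appendix C.

The last result needs neither symmetry nor a reliable detector.

**Theorem 4** *(Arbitrary Channels and Detectors).* For every fixed $P$ with positive entries and every fixed detector, $U-U(\eta)=O(\eta\ln(1/\eta))$.

*Proof:* See Appendix D.

## IV. Conclusion and Discussions

For symmetric, persistent channels and a detector as in Theorem 2, we have found the optimal decentralized throughput to within $O(\eta)$. For i.i.d. positively correlated channels with a reliable detector, we have also found the worst-case order of the loss. In both settings, the advantage of a control channel that shares detector decisions and ACKs vanishes with $\eta$, but more slowly than $\eta$.

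The reduction to a single decision maker in [1] is an instance of what became the common information approach [9]. Lost ACKs remove the shared observation history on which that reduction relies. The obstacle is that of the coordinated attack problem [10], and Theorem 2 measures its cost in a repeated control problem.

Several of our tools come from earlier work. Appendix A adapts the exchange and coupling arguments of Ahmad *et al.* [4], and its identity (5) is the composition rule for functions decreasing in transposition [12]. The test and the change of measure in Appendix B come from sequential analysis and quickest detection [11], [14]. Here the cost of a false alarm is not given and must be derived for an arbitrary protocol. Mehanna *et al.* [8] carry synchronization data in packets, with error-free ACKs. The additive potential in Appendix C comes from Whittle's relaxation [13].

We have not determined the exact constant when (1) fails, or the worst-case order for non-identical channels. A receiver with its own detector is also outside our model.

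## Appendix A: Proof of Theorem 1

Call a law $\mu$ *sorted* along a list if $\mu(s)\ge\mu(s^{ij})$ whenever $i$ precedes $j$ and $s_i>s_j$.

**Lemma 1.** Under any policy, $\mu_t$ is sorted along $\mathcal L(t)$.

*Proof:* The stationary law is unique, so by P1 it is invariant under permutations and hence sorted. Every $\mu_t$ is a mixture of rows of $P$, which gives $\mu_t(s)\ge\theta\mu_t(s^{ij})$.

Suppose $\mu_t$ is sorted, and let $\nu$ be the posterior law of $S(t)$ after slot $t$. If neither $i$ nor $j$ was sensed, then $s$ and $s^{ij}$ have the same likelihood. If one of them was sensed, the required inequality follows from (1) and (2). So $\nu$ is sorted along $\mathcal L(t+1)$. For $s'_i>s'_j$, P1 gives
$$\mu_{t+1}(s')-\mu_{t+1}(s'^{ij})=\sum_{s:\,s_i>s_j}\big[\nu(s)-\nu(s^{ij})\big]\big[P(s,s')-P(s,s'^{ij})\big]. \tag{5}$$
By P2, this is nonnegative when $i$ precedes $j$. ∎

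Let $W_n(s)$ be the expected number of hits in $n$ slots of round robin, from state $s$ and list $(1,\dots,N)$.

**Lemma 2.** Let $n\ge1$, $1\le i<N$ and $s_i>s_{i+1}$. Write $\tilde s=s^{i,i+1}$. Then $W_n(s)\ge W_n(\tilde s)$. If $i=1$, the difference is at least $qp$.

*Proof:* Describe round robin by an integer *pointer* $m$. Channel $m$ is sensed, and $m$ increases by one unless there is a hit. Let $F_n(s,m)$ be minus the expected pointer after $n$ slots. Then $W_n(s)=n+1+F_n(s,1)$, $F_0(s,m)=-m$, and
$$F_{n+1}(s,m)=qs_mG(s,m)+(1-qs_m)G(s,m+1),\qquad G(s,m)=\sum_{s'}P(s,s')F_n(s',m).$$
We prove the following by induction, with (b) and (c) asserted for $s_i>s_{i+1}$:

- (a) $F_n(s,m)\ge F_n(s,m+1)$;
- (b) $F_n(s,m)\ge F_n(\tilde s,m)$ if $m\not\equiv i+1$;
- (c) $qF_n(s,m)+\epsilon F_n(s,m+1)\ge F_n(\tilde s,m+1)$ if $m\equiv i$.

They hold for $n=0$. Assume them for $F_n$. Clearly $G$ inherits (a).

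Put $\beta(s')=P(s,s')-P(s,\tilde s')\ge0$ if $s'_i>s'_{i+1}$, and $\beta(s')=0$ otherwise. Put $\alpha=P(s,\cdot)-\beta\ge0$. By P1, $P(\tilde s,s')=\alpha(s')+\beta(\tilde s')$. Hence $G$ inherits (b), and for $m\equiv i$,
$$qG(s,m)+\epsilon G(s,m+1)-G(\tilde s,m+1)\ge q\sum_{s'}\alpha(s')\big[F_n(s',m)-F_n(s',m+1)\big]\ge0. \tag{6}$$

For $F_{n+1}$, property (a) follows from $F_{n+1}(s,m)\ge G(s,m+1)\ge F_{n+1}(s,m+1)$. Property (b) is (6) when $m\equiv i$. For the other values of $m$, it follows from (b) for $G$ at $m$ and $m+1$. Finally, for $m\equiv i$, (6) and then (b) for $G$ at $m+2$ give
$$qF_{n+1}(s,m)+\epsilon F_{n+1}(s,m+1)\ge qG(\tilde s,m+1)+\epsilon G(s,m+2)\ge F_{n+1}(\tilde s,m+1).$$

Taking $m=1$ in (b) proves the first claim. For the second, keep only the all-bad state $s'=\mathbf 0$ in (6). There $\alpha(\mathbf 0)\ge p$, and $F_n(\mathbf 0,1)-F_n(\mathbf 0,2)=1$ by P1. ∎

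We now prove Theorem 1 by backward induction. Let $s_{\mathcal L}$ be $s$ read in the order $\mathcal L$, and let $\mathcal L^a$ be $\mathcal L=\mathcal L(t)$ with $a$ moved to the front. With $n$ slots left, sensing $a$ and then following round robin earns $\sum_s\mu_t(s)W_n(s_{\mathcal L^a})$.

Move $a$ forward one place at a time. Passing channel $i$ in an intermediate list $\mathcal M$ lowers the value by
$$\sum_{s:\,s_i>s_a}\big[\mu_t(s)-\mu_t(s^{ia})\big]\big[W_n(s_{\mathcal M})-W_n((s^{ia})_{\mathcal M})\big]. \tag{7}$$
This is nonnegative by Lemmas 1 and 2, so the head of the list is an optimal choice. At $\eta=0$ both terminals can follow round robin, and then $R(t)=Z(t)$. ∎

## Appendix B: Proof of Theorem 2

In this appendix, $c$ is a positive constant that may change from line to line and depends only on $N,P,\epsilon,\delta$. The hypotheses imply $0<\delta<1$.

Under round robin, the state read in list order is a Markov chain with a positive transition matrix $Q$. By Theorem 1, its mean reward is $U$. Hence $h(s)=\lim_n[W_n(s)-nU]$ exists, and
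$$U+h(s)=qs_1+\sum_{s'}Q(s,s')h(s'). \tag{8}$$
Both claims of Lemma 2 pass to $h$.

### 1) The likelihood ratio

**Lemma 3.**

- (a) $0\le\Lambda(y)\le c|y|$, and $|\Lambda(yy')-\Lambda(y)-\Lambda(y')|\le c$.
- (b) $D$ and $D_0$ exist, and $|\ln\sigma_k+kD_0|\le c$. For a scan from any initial law and any bounded stopping time $M$ of its outputs, $|\mathbb E\Lambda_M-D\,\mathbb EM|\le c$.
- (c) $0<D_0<D$.

*Proof:* We have $1\ge f(y)\ge f_0(y)\ge(p\min\{\delta,1-\delta\})^{|y|}$. Given any past event, the law of the next state is a mixture of rows of $P$. Its ratio to the stationary law therefore lies in $[p,1/p]$. It follows that
$$p\le\frac{f(yy')}{f(y)f(y')}\le\frac1p, \tag{9}$$
and the same holds for $f_0$ and for $\sigma_{k+j}/(\sigma_k\sigma_j)$. This proves (a). Fekete's lemma, applied in both directions, gives the two limits, the bound on $\sigma_k$, and $|\mathbb E\Lambda_k-kD|\le c$ for a stationary start.

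A scan from any other law can be coupled with a stationary one so that their outputs agree after a time of mean at most $1+1/p$. By (a), the bound on $\mathbb E\Lambda_k$ thus holds for every initial law.

For $M\le k$, split the word at $M$. Given the first part, the second is a scan of length $k-M$ from some law. Up to bounded errors, $kD$ therefore equals $\mathbb E\Lambda_M+D(k-\mathbb EM)$. This proves (b).

Since $\sigma_k\le(1-qp)^k$, we have $D_0>0$. The relative entropy of $f$ with respect to $f_0/\sigma_k$, on words of length $k$, is
$$\mathbb E\Lambda_k+\ln\sigma_k=k(D-D_0)+O(1).$$
Choose $j$ with $\sigma_j\le p^5/2$ and cut the word into blocks of length $j$. Condition on the earlier blocks. Under $f$, the next block is $0^j$ with probability at most $f(0^j)/p$. Under $f_0/\sigma_k$, by (9) and $f_0(0^j)=f(0^j)$, this probability is at least $p^4f(0^j)/\sigma_j\ge2f(0^j)/p$. By the chain rule and Pinsker's inequality, the relative entropy grows linearly in $k$. Hence $D>D_0$. ∎

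### 2) Achievability

A *cycle* of test-and-wait begins in slot 1 and after each received ACK. At that moment the terminals are on the same channel. Call the slots of a cycle *normal* up to and including its first hit or alarm. Any remaining slots form a *disruption*.

In normal slots the pair follows round robin. Sum (8) over each maximal stretch of normal slots, reading the state cyclically from the receiver's channel. The expected number of deliveries by time $T$ is then at least
$$UT-U\,\mathbb E[\text{total length of disruptions}]-c\,\mathbb E[1+\text{number of disruptions}], \tag{10}$$
where we count the disruptions begun by time $T$.

While the transmitter waits, the receiver reaches its channel within $N$ slots. An ACK is then received with probability at least $qp/2$. So a wait has mean at most $c$.

Let $\mathcal Y$ be the set of words at which $\Lambda$ first reaches $\ell$. A cycle has an alarm before any hit with probability at most
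$$p^{-1}\sum_{y\in\mathcal Y}f_0(y)\le p^{-1}\eta\sum_{y\in\mathcal Y}f(y)\le\eta/p .$$
These disruptions cost at most $c\eta T$ in (10).

Every other disruption starts with a lost ACK. By Theorem 1, their expected number is at most $\eta(UT+c)$. By Lemma 3(a), the alarm comes no later than the first time $M$ at which $\Lambda$ of the outputs after the loss reaches $\ell+c$. The increments of $\Lambda$ are bounded, so Lemma 3(b) gives $D\,\mathbb E\min\{M,k\}\le\ell+c$ for every $k$. Such a disruption thus has mean length at most $\ell/D+c$. Substitution in (10) gives the lower bound in (3).

With the fixed timeout $k=\lceil\ell/D_0\rceil$, an alarm before any hit has probability at most $\sigma_k/p\le c\eta$. A disruption has mean length at most $k+c$. This gives the lower bound in (4).

### 3) The cost of leaving round robin

Fix a protocol. By conditioning on its randomness, we may take it to be deterministic. Let $\mathcal F_t$ record the values of $Y$ and $Z$ and the ACK losses before slot $t$. It determines everything that either terminal knows. Define
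$$H_t=\mathbb E[h(S(t)_{\mathcal L(t)})\mid\mathcal F_t],\qquad r_t=\mathbb E[R(t)\mid\mathcal F_t],$$
$$g_t=U+H_t-r_t-\mathbb E[H_{t+1}\mid\mathcal F_t].$$
Then $\sum_{t\le T}\mathbb Eg_t$ differs by at most $c$ from $UT$ minus the expected number of deliveries. By (8), with $a=a(t)$ and $\mathcal L=\mathcal L(t)$,
$$g_t=\mathbb E\big[h(S(t)_{\mathcal L})-h(S(t)_{\mathcal L^a})\mid\mathcal F_t\big]+\mathbb E[Z(t)-R(t)\mid\mathcal F_t]. \tag{11}$$
Both terms are nonnegative, the first by (7).

**Lemma 4.** There is a constant $\rho\in(0,1)$ such that $g_t\ge\rho$ if $a(t)\ne b(t)$. Moreover, $g_t\ge\rho^k$ if $a(t)$ is not the head of $\mathcal L(t)$ and was sensed in one of the previous $k$ slots.

*Proof:* If $a(t)\ne b(t)$, the second term of (11) is at least $qp$.

For the other claim, let $i$ be the head and $a=a(t)$. Consider the differences between the probabilities of $s$ and $s^{ia}$, for $s_i>s_a$. Let $u\ge t-k$ be the last slot before $t$ in which $i$ or $a$ was sensed. It was either a hit on $i$ or a slot without a hit on $a$. By (2), every posterior difference in slot $u$ is at least $(1-\zeta)p$, where $\zeta=\epsilon/((1-\delta)\theta)<1$.

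Let $\gamma\in(0,1)$ be the smallest gap in P2. By (5), every difference after a transition is at least $\gamma$ times the largest difference before it. Sensing a third channel does not reduce the difference at a state of largest likelihood. Hence every difference in $\mu_t$ is at least $(1-\zeta)p\gamma^k$.

The last exchange in (7), together with Lemma 2, now gives $g_t\ge qp^2(1-\zeta)\gamma^k$. Take $\rho=qp^2(1-\zeta)\gamma$. ∎

### 4) Converse

Put $n=\lceil\ell/(qp)\rceil$, so that $\sigma_n\le\eta$. Let $A_t$ be the least $k$ such that every channel was sensed in slots $t-k,\dots,t-1$, or $\infty$ if there is none. Let $J_t$ be the time since the last hit before $t$, counting slot $0$ as a hit. Put $K_t=A_t+J_t$.

Call a slot $t\le T-n$ *regular* if $r_t>0$ and both terminals are on the head of $\mathcal L(t)$. Condition on $\mathcal F_t$ at a regular slot, and relabel the channels so that $\mathcal L(t)=(1,\dots,N)$. There are three outcomes with $Y(t)=1$:

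- *lost:* a delivery whose ACK is lost, with probability $\eta r_t$;
- *acknowledged:* a delivery whose ACK arrives, with probability at least $qp/2$;
- *missed:* a transmission on a bad channel, with probability at least $\delta p$.

The receiver cannot tell *lost* from *acknowledged*. While it receives nothing further, it uses fixed channels $b_1,b_2,\dots$ in slots $t+1,t+2,\dots$. Let $m\le n$ be largest such that $b_k=k$ for all $k\le m$.

The transmitter cannot tell *lost* from *missed*. While it receives no ACK, its channel $a_k$ in slot $t+k$ is a fixed function of its outputs since $t$. Evaluate these functions on the outputs of the scan $2,3,\dots$ that starts in slot $t+1$. Let $M\le m$ be largest such that $a_k=k+1$ for all $k\le M$. This is a stopping time of that scan. Put $x=\mathbb E[M\mid\mathcal F_t,\text{lost}]$.

We define a charge $\chi_t$ in three cases. In all other cases, and at all other slots, $\chi_t=0$.

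1. After *lost*, the terminals are one channel apart throughout the *window* $t+1,\dots,t+M$. Let $\chi_t$ be the sum of $g$ over the window. No delivery occurs there, so by telescoping the conditional mean of $\chi_t$ is at least $Ux-c$.

2. After *missed*, suppose $M<m$ and the first $M$ slots of the scan contain no hit. In slot $t^*=t+M+1$ the head is $M+2$, and the transmitter is elsewhere. Let $\chi_t=3^{-J_t}g_{t^*}$.

3. After *acknowledged*, suppose $m<n$ and the scan $1,\dots,m$ from slot $t+1$ contains no hit. Let $t^*=t+k$ be the first slot after $t$ in which the terminals are not both on channel $k$. Then $k\le m+1$, and the head in that slot is $k$. Let $\chi_t=3^{-J_t}g_{t^*}$.

*No slot is overcharged.* A window has $a\ne b$ throughout and directly follows a slot with $a=b$, so windows are disjoint.

No slot $t^*$ lies in a window. Such a window cannot follow a loss before $t$, since $a(t)=b(t)$, and no ACK is lost in slots $t,\dots,t^*-1$.

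Finally, fix $t^*$ and let $u$ be the last hit before it. Every $t$ that charges $t^*$ satisfies $t\ge u$, and $J_t=t-u$ if $t>u$. The weights on $g_{t^*}$ thus total at most $1/3+1/2$. Hence
$$\sum_t\chi_t\le\sum_tg_t. \tag{12}$$

*The expected charge.* At $t^*$, every channel has been sensed within the last $A_t+N$ slots. Lemma 4 gives $g_{t^*}\ge\rho^{A_t+N}$. Let $\mathbb E_*$ refer to a stationary scan. Cases 2 and 3 have total conditional probability at least
$$c^{-1}\big(\mathbb E_*[e^{-\Lambda_M};M<m]+\sigma_m\mathbf 1_{\{m<n\}}\big)\ \ge\ c^{-1}\big(\mathbb E_*e^{-\Lambda_M}-\eta\big).$$
Here we used $\mathbb E_*[e^{-\Lambda_M};M=m]\le\sigma_m$ and $\sigma_n\le\eta$. By Jensen's inequality and Lemma 3(b),
$$\mathbb E_*e^{-\Lambda_M}\ge p\,\mathbb E[e^{-\Lambda_M}\mid\mathcal F_t,\text{lost}]\ge c^{-1}e^{-Dx}. \tag{13}$$
Since $K_t\ge1$, it follows that
$$\mathbb E[\chi_t\mid\mathcal F_t]\ge\eta r_tUx+e^{-Dx-cK_t}-c\eta .$$
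Apply the inequality $e^z\ge\xi(z-\ln\xi)$ with $\xi=\eta r_tU/D$. The terms in $x$ cancel, leaving
$$\mathbb E[\chi_t\mid\mathcal F_t]\ge\frac UD\eta\ell\,r_t-c\eta K_t .$$

We claim that every slot $t\le T-n$ satisfies
$$\mathbb E[\chi_t\mid\mathcal F_t]+c\sqrt\eta\,\ell\,g_t\ \ge\ \frac UD\eta\ell\,r_t-c\eta\min\{K_t,n\}. \tag{14}$$
For large $c$, the right side is nonpositive if $r_t=0$ or $K_t\ge n$. The other regular slots have just been treated. In the remaining slots $a(t)$ is not the head, so $g_t\ge\rho^{A_t}$. If $\rho^{A_t}\ge\sqrt\eta$, the term in $g_t$ suffices. Otherwise $A_t>\ell/(2\ln(1/\rho))$, and the right side is again nonpositive for large $c$.

*The average of $K_t$.* Each slot is a hit with conditional probability at least $qp$, so $\mathbb EJ_t\le c$. Let $B_t$ be the time since the start of the latest block of $N$ consecutive slots before $t$ in which all channels were bad. Given its past, any block has this property with probability at least $p^N$. So $\mathbb E\min\{B_t,n\}\le c$ for $t>n$.

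If all channels were sensed in that block, then $A_t\le B_t$. If not, some channel was sensed twice. On the second occasion it stood behind a channel not sensed in the block, so that slot had $g\ge\rho^N$. Therefore, for $t>n$,
$$\min\{A_t,n\}\le\min\{B_t,n\}+n\rho^{-N}\sum_{u=t-n}^{t-1}g_u. \tag{15}$$

Apply (12), (14) and (15) to an optimal $T$-slot protocol, divide by $T$, and let $T\to\infty$. With $\Delta=U-U(\eta)\ge0$, we obtain
$$(1+c\sqrt\eta\,\ell)\Delta\ge\frac UD\eta\ell\,(U-\Delta)-c\eta(1+n^2\Delta).$$
Each of $\sqrt\eta\,\ell$, $\eta\ell$ and $\eta n^2$ is at most $c/\ell$. Thus $(1+c/\ell)\Delta\ge(U^2/D)\eta\ell-c\eta$, which gives the upper bound in (3).

For an ACK-driven protocol, $M=x$ is deterministic given $\mathcal F_t$. Then (13) can be replaced by $\mathbb E_*e^{-\Lambda_M}=\sigma_x\ge c^{-1}e^{-D_0x}$. The same argument gives the upper bound in (4). ∎

## Appendix C: Proof of Theorem 3

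In this appendix, $c$ denotes an absolute constant. Put $\kappa=p_{01}+p_{10}$, $\lambda=1-\kappa$ and $\omega_o=p_{01}/\kappa$.

### 1) Upper bound on the loss

Let $\phi=\frac12q\omega_o\min\{1,N\kappa\}$ and $n_0=\lceil1/\kappa\rceil+\lceil2/\phi\rceil$. We use three facts.

**F1.** *After a hit, the same channel gives no hit in the next slot with probability at most $3\kappa$.* This is trivial if $\kappa>1/2$. Otherwise the probability is at most $p_{10}+\epsilon$, and $\epsilon\le p_{10}/p_{00}\le2\kappa$.

**F2.** *Given any earlier channel states, a scan of $n_0-1$ slots has no hit with probability at most $1/4$.* Given the earlier observations, the $u$th channel scanned is good with probability at least $\omega_o(1-\lambda^{\min\{u,N\}})$. For $u\ge1/\kappa$, a hit thus has conditional probability at least $\phi$. There are $\lceil2/\phi\rceil$ such slots, and $e^{-2}<1/4$.

**F3.** *$Un_0\le c/\kappa$.* By (1), round robin leaves each channel with a posterior probability of being good at most $p_{01}\le\omega_o$. So every channel it moves to has belief at most $\omega_o$. Hence
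$$U\le q[Up_{11}+(1-U)\omega_o]\le q\omega_o+\lambda U.$$
Also $U\le qN\omega_o$. Together these give $U\kappa\le2\phi$, which implies the claim.

*The protocol.* Set
$$(k,j_0)=\begin{cases}\big(1+\lceil\ln(1/\kappa)/\ell\rceil,\ 0\big),&\kappa\le\sqrt\eta,\\ \big(1,\ \lceil\ln(\kappa/\sqrt\eta)\rceil\big),&\kappa>\sqrt\eta,\end{cases}\qquad n=k+\lceil\ell\rceil n_0 .$$
Each terminal stores an integer checkpoint $m$ and a sequence number $x$, both initially 1. In the $u$th slot after its own last reception, or after the start, it acts as follows.

- If $u\le k$, it tunes to $m$.
- If $k+jn_0<u\le k+(j+1)n_0\le n$, it is in *stage* $j$. It tunes to position $m+u-k-d$, where $d=(-x)\bmod 2^{\max\{j-j_0,0\}}$.
- If $u>n$, it has *timed out*. It tunes to channel $t$, where $t$ is the slot number.

The transmitter sends whenever $Y(t)=1$ and includes its counter $u$. On a delivery, the receiver increments $x$. If the two counters agree and are at most $n$, it also sets $m$ to its current position. The ACK carries $(m,x)$, and the transmitter adopts these values if it arrives.

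*Accounting.* Cycles again run between received ACKs. Define the *cost* of a cycle as its number of slots without delivery, minus the increase of the checkpoint.

Run lossless round robin on the same channel states and detector outputs. The checkpoint never exceeds its pointer. To see this, note that the checkpoint changes only at the first delivery of a cycle, before a timeout. Until then the terminals share a position. Since $d$ is nondecreasing in $j$, this position rises by at most one per slot, and only after a slot without a hit. So it cannot overtake the pointer.

The pointer counts the slots in which lossless round robin earns nothing. At the end of each cycle, the shortfall in deliveries is therefore at most the sum of the costs so far.

From any moment, the remaining length of a cycle has mean at most $cn$. Indeed, both terminals time out within $n$ silent slots, F2 then applies, and each delivery ends the cycle with probability $1-\eta$.

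*Cycles whose first slot is not a hit.* Call such a cycle *broken* if a timeout precedes its first delivery or if its first ACK is lost. By F2, this has probability at most $2\eta$. Without a timeout, the cost up to the first delivery is at most $k-1+d$. Stage $j$ is reached before that delivery with probability at most $4^{-j}$. The expected cost is thus at most
$$k-1+\sum_{j>j_0}4^{-j}2^{j-j_0}+c\eta n=k-1+4^{-j_0}+c\eta n. \tag{16}$$

*Cycles whose first slot is a hit.* If the cycle consists of at most $k$ consecutive deliveries, its cost is zero. Otherwise call it *broken*. By F1, this has probability at most $\eta^k+4\eta\kappa$. When $\kappa\le\sqrt\eta$, we have $\eta^k\le\eta\kappa$, so the expected cost is at most $c\eta\kappa n$.

When $\kappa>\sqrt\eta$, the cycle is broken only if its first ACK is lost. The terminals then have the same checkpoint, counters $u$ and $u-1$, and sequence numbers $x$ and $x+1$. Let $2^{v(x)}$ be the largest power of 2 dividing $x$. In each stage $j>j_0+v(x)$, the receiver's value of $d$ is one less than the transmitter's. Their positions therefore agree in the $n_0-1$ slots of that stage which they share. They also agree once both have timed out.

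By F2, the next delivery comes within $cn_0(1+j_0+v(x))$ slots on average. A second loss adds at most $c\eta n\le cn_0$. So the expected cost of the cycle is at most $c\eta n_0(1+j_0+v(x))$. Different cycles start with different $x$, and $\sum_{x\le X}v(x)\le X$. The terms $v(x)$ thus total at most one plus the number of deliveries.

*Summation.* Among the cycles begun by time $T$, let $C_1$ be the expected total number, $C_2$ the expected number whose first slot is not a hit, and $C_3$ the expected number broken. Theorem 1 gives $C_1\le UT+o(T)$. An unbroken cycle ends with a hit on the checkpoint channel. By F1,
$$C_2\le1+3\kappa C_1+C_3,\qquad C_3\le2\eta C_2+(\eta^k+4\eta\kappa)C_1.$$
In both regimes $\eta^k\le\kappa$, so $C_2\le c(1+\kappa C_1)$. By F3, $U\kappa n\le\kappa k+c\ell$. Combining these with (16) and the other cost bounds gives
$$U-U(\eta)\le\begin{cases}c(\kappa k+\eta\ell),&\kappa\le\sqrt\eta,\\ c\big(\kappa4^{-j_0}+\eta\ell+\eta(1+j_0)/\kappa\big),&\kappa>\sqrt\eta.\end{cases}$$
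In the first case, $\kappa k\le2\kappa+\kappa\ln(1/\kappa)/\ell\le3\sqrt\eta$. In the second, $\kappa4^{-j_0}\le\sqrt\eta$ and $1+j_0\le2\kappa/\sqrt\eta$. Both bounds are at most $c\sqrt\eta$.

### 2) Lower bound on the loss

Take $\epsilon=0$, $\delta=1/2$ and $\kappa=\omega_o=\sqrt\eta\le1/8$. Put $w=1/(p_{10}+\omega_o)$ and $U_\infty=w\omega_o=w\kappa\ge1/2$.

Under lossless round robin, the sensed channel has belief $p_{11}$ after a hit. Otherwise its belief lies between $\omega_o(1-\lambda^N)$ and $\omega_o$. Hence $U\to U_\infty$ as $N\to\infty$. It suffices to show that $U(\eta)\le U_\infty-\sqrt\eta/c$ for every $N$.

Fix a deterministic protocol, and let $\mathcal F_t$ be as in Appendix B. Since $\epsilon=0$, it reveals the state of each channel when it was sensed. Let $\omega_i=\Pr\{S_i(t)=1\mid\mathcal F_t\}$, and now define
$$H_t=w\sum_i(\omega_i-\omega_o)^+,\qquad g_t=U_\infty+H_t-\mathbb E[R(t)+H_{t+1}\mid\mathcal F_t].$$
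Using $1+w(p_{11}-\omega_o)=w$, we obtain, with $a=a(t)$,
$$g_t=w(\omega_o-\omega_a)^++w\kappa\sum_{i\ne a}(\omega_i-\omega_o)^++\mathbb E[Z(t)-R(t)\mid\mathcal F_t].$$
Let $n=\lfloor1/(8\kappa)\rfloor$, so that $\lambda^n\ge7/8$. Then $g_t\ge1/4$ if the transmitter senses a channel last seen bad at most $n$ slots ago. The same holds if it leaves unsensed a channel last seen good at most $n$ slots ago.

Condition on $\mathcal F_t$, and suppose an ACK was received on channel $i$ in slot $t-1$. Unless both terminals use $i$ and the transmitter sends on $Y(t)=1$, we have $g_t\ge1/4$, and we charge slot $t$. Otherwise *lost* has probability at least $\eta/2$, and *missed* has probability at least $\kappa/4$. The transmitter cannot tell them apart.

Let $E$ be the event that the transmitter, continuing without an ACK, returns to $i$ within $n$ slots and before any hit on another channel. This event depends only on the other channels and their detector outputs. It is therefore independent of the outcome in slot $t$.

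On *missed* and $E$, charge the slot of return. It has $g\ge1/4$.

On *lost* and the complement of $E$, the following hold together with conditional probability at least $p_{11}^{2n}(1-\eta)^n\ge1/2$:

- channel $i$ stays good through slot $t+n$;
- the first other channel hit by then, if any, also stays good through $t+n$;
- no ACK is lost in slots $t+1,\dots,t+n$.

In that event, each of these $n$ slots leaves a recently good channel unsensed. Charge them all.

The charged windows are disjoint, by the third condition. A slot of return is charged only by the previous visit to its channel. So no slot is charged more than three times. The expected charge per received ACK is at least
$$\min\Big\{\frac14,\ \frac\kappa{16}\Pr(E)+\frac{\eta n}{16}\big(1-\Pr(E)\big)\Big\}\ge\frac{\sqrt\eta}{c}.$$
Averaging over time gives $U_\infty-U(\eta)\ge\sqrt\eta\,U(\eta)/c$. Since $U_\infty\ge1/2$, the claim follows. ∎

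## Appendix D: Proof of Theorem 4

Constants here depend only on the model. Let $V_n(\mu)$ be the optimal $n$-slot value when $S(1)$ has law $\mu$.

**Lemma 5.** For every $\eta$, the limit $U(\eta)$ exists and $|V_n(\mu)-nU(\eta)|\le1/p$. For each $n$, a single protocol earns at least $nU(\eta)-1/p$ from every initial state.

*Proof:* Let $v_n=\max_\mu V_n(\mu)$, which is attained at a point mass. Conditioning on the past and on $S(n+1)$ gives $v_{n+n'}\le v_n+v_{n'}$. Also, $v_n\le v_{n+1}\le1+V_n(P(s,\cdot))$ for some $s$.

Let $\alpha(s')\le v_n$ be the value, from state $s'$, of a protocol optimal for $P(s,\cdot)$. Then $\sum_{s'}P(s,s')[v_n-\alpha(s')]\le1$. Hence $\alpha(s')\ge v_n-1/p$ for all $s'$, and so $v_{n+n'}\ge v_n+v_{n'}-1/p$. By Fekete's lemma, $v_n/n$ has a limit $U(\eta)$, and $0\le v_n-nU(\eta)\le1/p$. The claims follow. ∎

From now on, $V_n$ refers to $\eta=0$. For each $(n,\mu)$, fix an optimal deterministic protocol. Call its rules up to the first delivery its *plan*, and let $\tau$ be the slot of that delivery.

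At $\eta=0$, both terminals know whether $\tau>j$. They could then switch together to the protocol of Lemma 5. By optimality, the expected remaining reward given $\tau>j$ is at least $(n-j)U-c$. For $j+m\le n$, it is also at most
$$m\Pr\{\tau\le j+m\mid\tau>j\}+(n-j-m)U+c.$$
For a large constant $m$, this conditional probability is therefore at least $U/2\ge qp/2$. Hence there is $k\le c\ell$ such that $\Pr\{\tau>k\}\le\eta$ for every plan with $n\ge k$.

For loss probability $\eta$ and horizon $T$, use the following protocol. Every packet and ACK carries its sender's whole record. Both terminals begin with the plan for $T$ slots and the stationary law. After a delivery in slot $t$, the receiver computes the law $\mu$ of $S(t+1)$ given both records, and adopts the plan for $(T-t,\mu)$. The transmitter does the same if the ACK arrives. A terminal that has followed one plan for $k$ slots moves to channel 1 until its next reception. There the transmitter sends whenever $Y(t)=1$.

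At the start, after each delivery, and at time $T$, let $\Psi$ be the number of deliveries so far plus $V_{T-t}(\mu)$. Consider one step between these moments, with $n$ slots left. Compare it with the optimal lossless protocol for $(n,\mu)$.

If both terminals hold the plan and no timeout occurs, the two protocols agree until the end of the step. The lossless continuation is then worth at most the new value term in $\Psi$.

The remaining cases have probability at most $2\eta$. In them, the step lasts at most $k+c$ slots on average, because the terminals meet on channel 1. By Lemma 5, the conditional shortfall is at most $ck$.

Thus $\Psi$ falls by at most $c\eta k$ per step in expectation. There are at most $T+1$ steps, and the final value of $\Psi$ is the number of deliveries. Hence $U(\eta)\ge U-c\eta\ell$. ∎
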